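# Computing the Most Probable Modes of Tree and Junction Tree Models at Every Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the task of listing the most probable $\delta$-modes of a high dimensional discrete distribution, that is, the labelings that beat all others within Hamming distance $\delta$. Published algorithms take exponential time in the worst case, even on trees. We show that a little slack in the scale removes the exponential cost. For a model of bounded treewidth with $D$ variables, arbitrary degree and polynomially bounded integer potentials, we list $M$ true $\delta$-modes that are at least as probable as the $M$ best $(1+\epsilon)\delta$-modes. For every fixed $\epsilon>0$ the time is $M\cdot D^{O(\log\log\delta)}$. It is polynomial when the slack factor is $(\log\delta)^{\xi}$, for any fixed $\xi>0$. Without slack the problem is NP-hard on trees, and with exponentially large potentials it is NP-hard even with large slack.

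## 1 Introduction

The local maxima of a distribution describe its shape and provide diverse predictions. Chen, Liu, Metaxas and Zhao [5] proposed to study them at all scales for high dimensional discrete data.

**Definition 1** ($\delta$-modes). *A labeling is a $\delta$-mode if every other labeling within Hamming distance $\delta$ is strictly less probable. The set of $\delta$-modes is $\mathcal M^\delta$.*

Their thesis is that tree structure makes these nested sets tractable. Their running time, however, contains the factor $L^d+\lambda^d$. Here $L$ is the number of labels, $d$ is the degree, and $\lambda$ counts local modes and can itself be exponential in the dimension $D$. They leave junction trees to future work.

We establish a worst-case form of this thesis, for junction trees too. Some relaxation is necessary (Sec. 4), and we relax the scale.

**Problem 1** ($M$-modes with slack). *Given $\delta$, $\epsilon$ and $M$, list the $M$ most probable elements (all, if there are fewer) of some set $\mathcal S$ with $\mathcal M^{(1+\epsilon)\delta}\subseteq\mathcal S\subseteq\mathcal M^{\delta}$.*

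Every output is an exact $\delta$-mode. The $i$-th output is at least as probable as the $i$-th best $(1+\epsilon)\delta$-mode. A mode can be skipped only if it disappears between the scales $\delta$ and $(1+\epsilon)\delta$.

For a fixed number of labels, fixed treewidth and integer potentials in $[0,W]$, we solve Problem 1 within the following bounds.

| Slack | Time |
|---|---|
| any fixed $\epsilon>0$ | $M\cdot D^{O(1)}\,(2dW\delta)^{O(\log\log 4\delta)}$ |
| $\epsilon=\lceil(\log 4\delta)^{\xi}\rceil$, any fixed $\xi>0$ | $M\cdot (DW)^{O(1)}$ |

For bounded $d$ and $W$, the first bound is polynomial at all scales up to $D^{1/\log\log D}$. The method also handles general potentials with a margin, other metrics, and approximate counting.

The idea is as follows. One can verify a mode by passing messages with $\delta+1$ entries. To optimize over all modes, we use messages as the labels of a junction tree, but there are exponentially many of them. We therefore replace each message by an *envelope* that respects the message recursion, so that its error is paid only once. Envelopes consist of few convex and concave pieces, and can be described very accurately by a nearly logarithmic number of bits.

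**Related work.** Chen et al. [4] introduced the $M$-modes problem and solved it in polynomial time on chains. After [5], heuristic search made the computation faster and extended it to loopy graphs [6, 7, 8]. To my knowledge, none of these methods has a subexponential worst-case bound on trees for general $\delta$. For fixed radius, Courcelle's theorem enumerates local optima of several unweighted problems on bounded treewidth [9].

The closest results are due to Lampis [11], who treats radius one for cuts. He proves weak NP-hardness on trees, gives a pseudo-polynomial algorithm on bounded treewidth, and gives a scheme that relaxes the stability inequality.

Several tools are borrowed. Our messages are a variant of those in [5, Sec. 3.1]. Rounding by a factor $1+\epsilon/\log D$ on a balanced decomposition is from [10]. Applied directly here, it leaves about $\log D\log\delta$ numbers per message, and that quantity appears in the exponent. Lagrangian relaxation of an adversary's budget is familiar from knapsack interdiction [13]. The exchange step in Lemma 3.3 is the one-dimensional Shapley–Folkman argument, and Lemma 3.5 is in the spirit of entropy bounds for convex functions [3].

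## 2 Background

**Graphical models.** There are $D\ge2$ variables, each with $L$ labels. A labeling $x$ has probability proportional to $\exp(-f(x))$, where
$$f(x)=\sum_{e\in\mathcal E}f_e(x_e).$$
The factors $f_e$ have rational values and distinct scopes, which cover all variables. In a tree model the scopes are the edges. More generally, we are given a tree decomposition of width $w$ with every scope inside a bag.

We treat $L$ and $w$ as constants, so $m=|\mathcal E|=O(D)$. The degree $d$ is the largest number of factors containing one variable. We write $\rho$ for Hamming distance. Logarithms are binary, and running times omit a polynomial in the input length.

**Margins.** For $\eta>0$ let
$$\mathcal M^\delta_\eta=\{x:\ f(y)-f(x)\ge\eta\,\rho(x,y)\text{ whenever }\rho(x,y)\le\delta\}\subseteq\mathcal M^\delta .$$
Put
$$\beta=\max_i\sum_{e\ni i}(\max f_e-\min f_e),\qquad \kappa=2+\beta/\eta .$$
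For integer potentials in $[0,W]$ we have $\beta\le dW$ and $\mathcal M^\delta_{1/\delta}=\mathcal M^\delta$.

**Balanced hierarchies.** A *cluster* $u$ is a set of factors, and $f_u$ is their sum. Its *boundary* $\partial u$ consists of its variables that also occur in factors outside $u$. Its other variables form its *interior*.

A tree decomposition of width $w$ can be converted in polynomial time into a rooted binary one of width at most $3w+2$ and depth $O(\log D)$ [2]. Assign each factor to a bag containing its scope. At each bag, merge its $O(1)$ factors and the clusters of its children, one at a time. This gives a binary tree of clusters of height $H=O(\log D)$. Its leaves are the single factors and its root is $\mathcal E$. Each boundary lies in a bag, so $|\partial u|\le b:=3w+3$.

If $u$ has children $u_1,u_2$, put $U=\partial u_1\cup\partial u_2$. Then $\partial u\subseteq U$, and the interior of $u$ is the disjoint union of $U\setminus\partial u$ and the interiors of the children.

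## 3 Method

**Theorem 3.1.** *Given a model, an integer $1\le\delta\le D$ and rationals $\epsilon,\eta>0$, a deterministic algorithm lists the $M$ most probable elements of a set $\mathcal S$ with*
$$\mathcal M^{(1+\epsilon)\delta}_{\eta}\subseteq\mathcal S\subseteq\mathcal M^{\delta}_{\eta/2}\subseteq\mathcal M^\delta .$$

*(a) For $\epsilon\le1$ the time is $M\cdot D^{O(\epsilon^{-1}\log(2/\epsilon))}\,\kappa^{O(\epsilon^{-1}\log\log4\delta)}$.*

*(b) For $\epsilon=\lceil(\log4\delta)^\xi\rceil$ with $0<\xi\le1$, the time is $M\cdot(D\kappa)^{O(1/\xi)}$.*

*The hidden constants depend only on $L$ and $w$.*

For integer potentials, the choice $\eta=1/((1+\epsilon)\delta)$ solves Problem 1 within the bounds stated in Sec. 1.

Sec. 3.1 defines certificates for modes. Secs. 3.2 and 3.3 construct the envelopes, Sec. 3.4 compresses them, and Sec. 3.5 completes the proof.

### 3.1 Verifying a mode by a certificate

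Let $\nu=\lceil2\epsilon\rceil+3$ and $Q=(\nu+1)/\eta$. Let $F_e$ be $Qf_e$ rounded down to a multiple of $1/m$, and define $F_u$ and $F$ by summation. Then
$$\big|F_u(y)-F_u(x)-Q\,(f_u(y)-f_u(x))\big|\le1. \tag{3.1}$$

Fix a labeling $x$. For a labeling $y$ of the variables of $u$, let $\rho_u(y)$ count its disagreements with $x$ in the interior of $u$. For a labeling $a$ of $\partial u$ and an integer $k\ge0$, define the *profile*
$$g_{u,a}(k)=k+\max\{F_u(x)-F_u(y)+\nu\rho_u(y):\ y_{\partial u}=a,\ \rho_u(y)\le k\}.$$

Let $K=\lceil Q\beta\rceil+\nu+2=O((1+\epsilon)\kappa)$. Resetting one variable of $y$ to its label in $x$ changes $F_u$ by at most $Q\beta+1$. Hence every profile $g$ satisfies
$$1\le g(k+1)-g(k)\le K,\qquad |g(0)|\le bK,\qquad g(k)\in\tfrac1m\mathbb Z. \tag{3.2}$$

Suppose $u$ has children $u_1,u_2$. For a labeling $z$ of $U$, let $s(z)$ count its disagreements with $x$ on $U\setminus\partial u$. Splitting $y$ between the children gives
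$$g_{u,a}(k)=\max_{\substack{z:\ z_{\partial u}=a\\ k_1+k_2+s(z)=k}}\big[g_{u_1,z}(k_1)+g_{u_2,z}(k_2)+(\nu+1)s(z)\big], \tag{3.3}$$
where $z$ is restricted to the appropriate boundary. The root has empty boundary and a single profile $g_{\rm root}$.

**Lemma 3.2.** *If $x\in\mathcal M_\eta^{(1+\epsilon)\delta}$, then $g_{\rm root}(k)=k$ for all integers $0\le k\le(1+\epsilon)\delta$. If $g_{\rm root}(k)\le(1+\epsilon)k$ for $1\le k\le\delta$, then $x\in\mathcal M^\delta_{\eta/2}$.*

*Proof.* Let $\rho(x,y)=k\ge1$. In the first case, (3.1) gives $F(y)-F(x)\ge(\nu+1)k-1\ge\nu k$ for $k\le(1+\epsilon)\delta$. So $y=x$ attains the maximum in the profile.

In the second case, $F(y)-F(x)\ge(\nu-\epsilon)k$ for $k\le\delta$. Thus $Q(f(y)-f(x))\ge(\nu-\epsilon-1)k\ge(\nu+1)k/2$. $\square$

**Definition 2** (certificates). *Let $\mathcal F$ be a family of functions on $\{0,\dots,\delta\}$. An $\mathcal F$-certificate for $x$ assigns a function $\psi_{u,a}\in\mathcal F$ to every pair $(u,a)$ so that:*

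- *(V1) at a leaf, $\psi_{u,a}\ge g_{u,a}$;*
- *(V2) at any other cluster, $\psi_{u,a}(k)$ is at least the right side of (3.3) with $\psi$ in place of $g$;*
- *(V3) $\psi_{\rm root}(k)\le(1+\epsilon)k$ for $1\le k\le\delta$.*

Let $\mathcal S$ be the set of labelings that have a certificate. By induction $\psi_{u,a}\ge g_{u,a}$, so Lemma 3.2 gives $\mathcal S\subseteq\mathcal M^\delta_{\eta/2}$ for every family $\mathcal F$. It remains to find a small family that certifies all of $\mathcal M^{(1+\epsilon)\delta}_\eta$.

We use the parameters
$$\theta=\frac\epsilon4,\qquad\alpha=\frac{\theta}{1+\theta},\qquad\sigma=\lfloor\theta\delta\rfloor,\qquad\tau=\frac\sigma{1+\theta}.$$
Until Sec. 3.5 assume $\theta\delta\ge1$. Then $\sigma\ge1$ and $\alpha\delta/2\le\tau<\delta$.

### 3.2 An envelope made of chords

Each choice of $z$ in (3.3) gives an inequality between three profiles of the form
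$$g_1(j_1)+g_2(j_2)+c\le g(j_1+j_2+s)\qquad\text{for all integers }j_1,j_2\ge0, \tag{3.4}$$
where $s\ge0$ is an integer. Call a construction $g\mapsto\Phi$ *compatible* if (3.4) implies
$$\Phi_1(k_1)+\Phi_2(k_2)+c\le\Phi(k_1+k_2+s)\qquad\text{for all real }k_1,k_2\ge0. \tag{3.5}$$

A *chord* of $g$ is the segment from $(j,g(j))$ to $(j',g(j'))$, for integers $0\le j<j'\le j+2\sigma$. For real $k\ge0$, let $G(k)$ be the height of the highest chord over $k$.

**Lemma 3.3.** *The function $G$ is continuous and piecewise linear, with slopes in $[1,K]$ and $G(0)=g(0)$. The construction is compatible. Each interval $[i\sigma,(i+1)\sigma]$ splits into at most three intervals on which $G$ is convex or concave.*

*Proof.* For each chord, take the linear interpolation of $g$ and substitute the chord over its range. These functions are continuous, have slopes in $[1,K]$, and have maximum $G$. This proves the first statement.

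For compatibility, take chords attaining $G_1(k_1)$ and $G_2(k_2)$. Move the two points along their chords, keeping $k_1+k_2$ fixed. The total height is affine in this motion. So, without decreasing it, we may move one point to an end of its chord, say to $(j_1,g_1(j_1))$. Translate the other chord by $(j_1+s,\ g_1(j_1)+c)$. By (3.4) both its ends lie on or below the graph of $g$, so it lies on or below a chord of $g$.

Finally let $I=[i\sigma,(i+1)\sigma]$, and let $A$ be the least concave majorant of $g$ on the integers of $I$. Its edges are chords, so $A\le G$.

Suppose a chord $\ell$ has $\ell(k)>A(k)$ for some $k\in I$. The function $\ell-A$ is convex on the common domain, so it stays positive from $k$ to one end of that domain. This end is not an end of the chord, where $\ell=g\le A$. It is therefore an end of $I$.

Thus $\{k\in I:G(k)>A(k)\}$ consists of at most two intervals, each containing an end of $I$. Inside them the highest chord extends to both sides of the point and supports $G$ from below, so $G$ is convex. On the remaining interval $G=A$ is concave. $\square$

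### 3.3 An envelope for small moves

For small $k$ we need an envelope with few distinct slopes. Let
$$p=\lceil\log K/\log(1+\theta)\rceil,\qquad\Lambda=\{(1+\theta)^i:0\le i\le p\},\qquad\lambda^+=(1+\theta)\lambda .$$
Define
$$\varphi(\lambda)=\max_{0\le j\le\sigma}\,(g(j)-\lambda j),\qquad C(k)=\min_{\lambda\in\Lambda}\,(\varphi(\lambda)+\lambda k).$$
The function $C$ is concave, and $C\ge g$ on $\{0,\dots,\sigma\}$.

Two moves of size at most $\sigma$ can combine into a larger move, which $C$ does not see. We account for such moves with rays. Suppose that $\lambda,\lambda^+\in\Lambda$, integers $0\le j\le\sigma<j'\le j+2\sigma$ and a real number $v$ satisfy
$$v\le g(j),\qquad v+\lambda(j'-j)\le g(j').$$
Then $k\mapsto v+\lambda^+(k-j)$, defined for $k\ge j$, is a *ray* of $g$ with data $(\lambda,j,j',v)$.

For $0\le k\le\tau$, let $T(k)$ be the maximum of $C(k)$ and all rays defined at $k$. Only the largest $v$ for each $(\lambda,j,j')$ matters, so this is a finite maximum.

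**Lemma 3.4.**

1. *$T$ is continuous and piecewise linear with slopes in $\Lambda$. It is concave on some interval $[0,k^*]$ and convex on $[k^*,\tau]$. In particular it has $O(p)$ pieces.*
2. *$T(k)\le G((1+\theta)k)$.*
3. *Inequality (3.4) implies (3.5) for $T$ whenever $k_1+k_2+s\le\tau$.*

*Proof.* (1) A ray starts on or below $C$, so $T$ is continuous. A ray minus $C$ is convex, so once positive it stays positive. Hence $\{T>C\}$ is a possibly empty interval $(k^*,\tau]$. There the highest ray locally supports $T$ from below, so $T$ is convex.

(2) For a ray, put $\tilde k=j+(1+\theta)(k-j)$. Then $j\le\tilde k\le(1+\theta)k\le\sigma<j'$. The value of the ray at $k$ is
$$v+\lambda(\tilde k-j)\le G(\tilde k)\le G((1+\theta)k).$$

For $C$, put $\tilde k=(1+\theta)k$, and let $A\le G$ be the least concave majorant of $g$ on $[0,\sigma]$. It has a supporting line at $\tilde k$ of slope $\mu\in[1,K]$. Choose $\lambda\in\Lambda$ with $\mu\le\lambda\le(1+\theta)\mu$. Then $\varphi(\lambda)\le A(\tilde k)-\mu\tilde k$, and so $C(k)\le A(\tilde k)\le G(\tilde k)$.

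(3) Put $k=k_1+k_2+s$. Let $\Sigma$ be the sum of $c$ and two terms, where the $i$-th term is the value at $k_i$ of either $C_i$ or a ray of $g_i$. We show $\Sigma\le T(k)$.

*Case 1: the terms are $C_1(k_1)$ and $C_2(k_2)$.* Choose a maximizer $j_i(\lambda)$ in each $\varphi_i(\lambda)$. By (3.2) we may take $j_i(1)=\sigma$ and $j_i(\max\Lambda)=0$. Put
$$J(\lambda)=j_1(\lambda)+j_2(\lambda)+s,\qquad V(\lambda)=g_1(j_1(\lambda))+g_2(j_2(\lambda))+c\le g(J(\lambda)).$$
Since $J(\max\Lambda)\le k<J(1)$, some $\lambda$ satisfies
$$j:=J(\lambda^+)\le k<J(\lambda)=:j'.$$
With $v=V(\lambda^+)$ and $v'=V(\lambda)$, the definition of $C_i$ gives
$$\Sigma\le\min\{v+\lambda^+(k-j),\ v'-\lambda(j'-k)\}.$$

Suppose $j'\le\sigma$. Every $\mu\in\Lambda$ has $\mu\ge\lambda^+$ or $\mu\le\lambda$. In the first case $\varphi(\mu)+\mu k\ge v+\mu(k-j)\ge\Sigma$. In the second, $\varphi(\mu)+\mu k\ge v'-\mu(j'-k)\ge\Sigma$. Hence $C(k)\ge\Sigma$.

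Suppose $j'>\sigma$. We have $j'-j\le2\sigma$, and the choice of maximizers at $\lambda$ gives $v'-\lambda j'\ge v-\lambda j$. So $(\lambda,j,j',v)$ defines a ray of $g$, and its value at $k$ is at least $\Sigma$.

*Case 2: the terms are $C_1(k_1)$ and a ray $(\lambda,j_2,j_2',v_2)$ of $g_2$, or symmetrically.* Let $j_1$ be a maximizer in $\varphi_1(\lambda^+)$, and put $k_1'=k_1+k_2-j_2\ge k_1$.

If $j_1\le k_1'$, translate the ray by $(j_1+s,\ g_1(j_1)+c)$. By (3.4) the result is a ray of $g$, starting at or before $k$. Its value at $k$ is at least $\Sigma$, because $C_1(k_1)\le g_1(j_1)+\lambda^+(k_1-j_1)$.

If $j_1>k_1'$, note that the concave function $C_1$ touches its bounding line of slope $\lambda^+$ at $j_1$. Its slopes on $[0,j_1]$ are therefore at least $\lambda^+$. So
$$\Sigma\le C_1(k_1')+v_2+c\le C_1(k_1')+C_2(j_2)+c,$$
and Case 1 applies.

*Case 3: both terms are rays.* Keeping $k_1+k_2$ fixed, move the point on a ray of smallest slope back to the start of that ray. The sum does not decrease. At its start the ray is at most the corresponding $C_i$, so Case 2 applies. $\square$

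Define the *envelope* of $g$ by
$$E(k)=\begin{cases}T(k),&0\le k\le\tau,\\ G((1+\theta)k),&k>\tau.\end{cases}$$
The two lemmas give $E\ge g$ at the integers, $E(0)=g(0)$, and
$$E(k)\le G((1+\theta)k)\le E(0)+(1+\theta)Kk,\qquad E(k')-E(k)\ge k'-k\quad(k'\ge k). \tag{3.6}$$

The envelope is compatible. If $k_1+k_2+s\le\tau$, this is Lemma 3.4(3). Otherwise (3.6) and Lemma 3.3 give
$$E_1(k_1)+E_2(k_2)+c\le G\big((1+\theta)(k_1+k_2)+s\big)\le E(k_1+k_2+s).$$

### 3.4 Compressing the envelopes

Let $\gamma=\alpha/(6(H+1))$ and $\omega=(1+\gamma)^3$, so that $\omega^{H+1}\le e^{\alpha/2}\le1+\alpha\le2$. Put
$$B=\frac{\log(2/\alpha)}{\alpha}\log D+\Big(\frac1\alpha+\frac{\log\log4\delta}{\log(1+\theta)}\Big)\log\kappa .$$
We use $\epsilon=O(D)$, which holds in both cases of Theorem 3.1.

**Lemma 3.5.** *In time $2^{O(B)}$ one can list a set $\Psi$ of functions with the following property. For the envelope $E$ of any profile, some $\psi\in\Psi$ satisfies*
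$$E(k)\le\psi(k)\le E(\omega k)\qquad\text{for all }k\in\{0\}\cup[1,2\delta].$$

*Proof.* We construct $\psi$ from $E$ and describe it by $O(B)$ bits. The set $\Psi$ is obtained by decoding all well-formed descriptions of that length.

*Construction.* Let $t_i=(1+\gamma)^i$, and let $n$ be least with $t_n\ge2\delta$. Then $n=O(\gamma^{-1}\log4\delta)$ and $t_{n+2}\le4\delta$. Call an index $i\in\{0,\dots,n\}$

- a *late knot* if $t_{i+3}>\tau$;
- an *early knot* if it is not late, and either $i=0$ or $E$ is not affine on $[t_{i-1},t_{i+3}]$.

Both $0$ and $n$ are knots. Since $\tau\ge\alpha\delta/2$, there are $O(\gamma^{-1}\log(2/\alpha))$ late knots. By Lemma 3.4(1) there are $O(p)$ early knots. Let $N$ be the total number.

Consecutive knots $i<i'$ form a *gap* if $i'>i+1$. In that case $i$ is early and $E$ is affine on $[t_i,t_{i'+2}]$.

Put $\Delta_i=E(t_{i+2})-E(t_{i+1})>0$ and $q_i=\lfloor\log\Delta_i\rfloor$. For each knot $i$, choose a multiple $v_i$ of $2^{q_i}$ in $[E(t_{i+1}),E(t_{i+2})]$. Set $\psi(0)=E(0)$ and $\psi(t_i)=v_i$, and interpolate linearly between consecutive knots.

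If $i,i+1$ are knots and $k\in[t_i,t_{i+1}]$, then
$$E(k)\le v_i\le\psi(k)\le v_{i+1}\le E(t_{i+3})\le E(\omega k).$$
Across a gap, the functions $E((1+\gamma)k)$ and $E((1+\gamma)^2k)$ are affine. They enclose $\psi$ at both ends, and hence throughout. This proves the required inequalities.

*Description length.* Put $K'=2(1+\theta)K/\gamma$. We record four items.

1. The value $E(0)$ takes $O(\log(mK))$ bits, by (3.2).

2. The late knots do not depend on $E$. The early knots take $O(p\log(2+n/p))$ bits.

3. Next come the exponents $q_i$ at the knots. By (3.6), the average slope $\Delta_i/(\gamma t_{i+1})$ lies in $[1,K']$. By Lemmas 3.3 and 3.4, $[0,4\delta]$ splits into $O(\delta/\tau)=O(1/\alpha)$ intervals on which $E$ is convex or concave. The average slopes therefore form $O(1/\alpha)$ monotone runs, where a cell containing a dividing point counts as its own run. Summing over consecutive knots gives
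$$Y:=\sum|q_{i'}-q_i|=O\big(N+\log4\delta+\alpha^{-1}\log K'\big).$$
We record $q_0$ in $O(\log K')$ bits, and the differences in signed unary in $O(N+Y)$ bits.

4. Last come the values $v_i$. The value $v_0$ is a multiple of $2^{q_0}\ge\gamma/2$ within $4(1+\theta)K$ of $E(0)$, so it takes $O(\log K')$ bits. For consecutive knots,
$$0\le v_{i'}-v_i\le\Delta_i+\dots+\Delta_{i'}\le(i'-i+1)\max\{\Delta_i,\Delta_{i'}\},$$
because $\Delta$ increases along a gap. Given $v_i$ and the exponents, this leaves at most $5(i'-i)2^{|q_{i'}-q_i|}$ choices for $v_{i'}$. There are $O(p)$ gaps, of total length at most $n$. By concavity of the logarithm, the remaining values take $O(N+Y+p\log(2+n/p))$ bits.

To add these up, note that $\gamma^{-1}=O(\alpha^{-1}\log D)$ and $\log K'=O(\log(D\kappa/\alpha))$. Since $\log(1+\theta)\ge\alpha$ and $\log(1+\epsilon)\le4\log(1+\theta)$, we also have
$$p=O\big(\alpha^{-1}+\log\kappa/\log(1+\theta)\big).$$
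Finally,
$$p\log(2+n/p)\le p\log\log4\delta+p\log\Big(2+\frac{O(1)}{\gamma p}\Big)=O(p\log\log4\delta+\gamma^{-1}).$$
Every term is $O(B)$. $\square$

### 3.5 Complexity

**Procedure 1** `Modes-With-Slack`

**Input:** A model $f$ and parameters $\delta,\epsilon,\eta,M$.
**Output:** The $M$ labelings of lowest potential in $\mathcal S$.

1. Build the balanced hierarchy of clusters.
2. If $\theta\delta<1$, let $\mathcal F$ be all functions on $\{0,\dots,\delta\}$ satisfying (3.2).
3. Otherwise let $\mathcal F=\{k\mapsto\psi(\omega^hk):\ \psi\in\Psi,\ 0\le h\le H\}$.
4. List the $M$ best labelings that have an $\mathcal F$-certificate.

*Proof of Theorem 3.1.* We already know that $\mathcal S\subseteq\mathcal M^\delta_{\eta/2}$. Let $x\in\mathcal M^{(1+\epsilon)\delta}_\eta$. We construct a certificate for $x$.

If $\theta\delta<1$, the profiles themselves form a certificate, by Lemma 3.2. In this case $\delta<1/\alpha$, so $|\mathcal F|\le(mK)^{O(1/\alpha)}=2^{O(B)}$.

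Otherwise let $E_{u,a}$ be the envelope of $g_{u,a}$. For a cluster $u$ of height $h$, Lemma 3.5 provides $\psi_{u,a}\in\mathcal F$ with
$$E_{u,a}(\omega^hk)\le\psi_{u,a}(k)\le E_{u,a}(\omega^{h+1}k),\qquad k=0,\dots,\delta.$$

Condition (V1) holds because $E\ge g$.

For (V2), take a term of (3.3), with $s=s(z)$ and $c=(\nu+1)s$. The children have height at most $h-1$. Monotonicity and compatibility give
$$\begin{aligned}\psi_{u_1,z}(k_1)+\psi_{u_2,z}(k_2)+c&\le E_{u_1,z}(\omega^hk_1)+E_{u_2,z}(\omega^hk_2)+c\\&\le E_{u,a}(\omega^h(k_1+k_2)+s)\le E_{u,a}(\omega^hk)\le\psi_{u,a}(k).\end{aligned}$$

For (V3), use (3.6) and $(1+\theta)(1+\alpha)=1+2\theta$ to get
$$\psi_{\rm root}(k)\le G_{\rm root}((1+2\theta)k).$$
For $k\le\delta$, every chord over this point ends at or before $(1+2\theta)\delta+2\sigma\le(1+\epsilon)\delta$. On that range $g_{\rm root}$ is the identity, by Lemma 3.2. Hence $\psi_{\rm root}(k)\le(1+2\theta)k\le(1+\epsilon)k$, and $x\in\mathcal S$.

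It remains to implement Step 4. A *state* of $u$ consists of $x_{\partial u}$ and the functions $(\psi_{u,a})_a$. There are at most $L^b|\mathcal F|^{L^b}=2^{O(B)}$ states. Condition (V1) involves only a leaf's state and the labels of its factor. Condition (V2) and agreement of labels involve only the states of a cluster and its children. Condition (V3) involves only the root.

Dynamic programming on the hierarchy therefore minimizes the original, unrounded potential $f$ over $\mathcal S$ in time $2^{O(B)}$. Restrictions on the labels of individual variables can be imposed at the leaves.

We then use Lawler's method [12]. After reporting the optimum of a subproblem, partition its other labelings by the first variable at which they differ from that optimum. Solve the at most $D$ new subproblems, and report the best optimum not yet reported. This partitions labelings, so there are no repetitions even when a labeling has many certificates. The total time is $M\cdot2^{O(B)}$.

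For $\epsilon\le1$, both $\alpha$ and $\log(1+\theta)$ are $\Theta(\epsilon)$, which gives (a). In (b), $\alpha\ge1/5$ and $\log(1+\theta)\ge\frac14\log(1+\epsilon)\ge\frac\xi4\log\log4\delta$. So $B=O(\xi^{-1}\log(D\kappa))$. $\square$

The construction has four further consequences.

**Exact modes.** For integer potentials, run the algorithm at scale $\delta'=\lfloor\delta/(1+\epsilon)\rfloor\ge1$. Discard the outputs that are not $\delta$-modes, which is a polynomial-time test by (3.3) and Lemma 3.2 with $\eta=1/\delta$. This gives the exact $M$ best $\delta$-modes. The number of labelings examined is at most the number of $\delta'$-modes at least as probable as the $M$-th $\delta$-mode. If there is no such mode, it is at most $|\mathcal M^{\delta'}|$.

**Counting modes.** Label each cluster by its name and by $x_U$, or by $x_e$ at a leaf. The states define a nondeterministic tree automaton whose accepted trees correspond bijectively to $\mathcal S$. Counting the accepted trees of a given size has a fully polynomial randomized approximation scheme [1, Theorem 1.3]. So for integer potentials, in time $2^{O(B)}\mathrm{poly}(1/\zeta)$, we obtain with high probability a number between $(1-\zeta)|\mathcal M^{(1+\epsilon)\delta}|$ and $(1+\zeta)|\mathcal M^\delta|$.

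**Estimated models.** Suppose the algorithm is run on an estimate $\hat f$, and changing one variable changes $\hat f-f$ by at most $\eta/4$. Margins then move by at most $\eta/4$. Thus $\mathcal M^{(1+\epsilon)\delta}_{5\eta/4}\subseteq\mathcal S\subseteq\mathcal M^\delta$ holds for the true potential $f$.

**Other metrics.** The proof applies to $\rho(x,y)=\sum_i\rho_0(x_i,y_i)$ for any fixed integer-valued $\rho_0$ that is zero on equal labels and positive otherwise. Only $K$ and the range of $\delta$ change, by constant factors. For integer labels this covers the $L_1$ distance and, by squaring the radius, the $L_2$ distance mentioned in [5].

## 4 Hardness

Neither the slack nor the dependence on the size of the potentials can be dropped.

**Theorem 4.1.** *The following hold for tree models with three labels.*

*(a) Deciding whether there are at least two $\delta$-modes is NP-hard, even for polynomially bounded integer potentials.*

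*(b) For integer potentials written in binary and any fixed $0<\xi<1$, Problem 1 is NP-hard with $M=2$, $\delta=1$ and slack factor $1+\epsilon\ge D^{1-\xi}$.*

Since $\mathcal M^{(1+\epsilon)\delta}=\mathcal M^\delta$ for $\epsilon<1/\delta$, part (a) also excludes time polynomial in $D$, $W$ and $1/\epsilon$, unless P = NP.

*Proof.* Take a center joined to several paths, called legs, of $P$ vertices each. The labels are $0,1,\circ$. For $0\le t<P$, edge $t$ of a leg joins its vertices $t$ and $t+1$, where vertex $0$ is the center. On leg $i$, edge $t$ costs

- $0$ if its labels agree, or if $t=0$ and neither label is $\circ$;
- $w_{i,t}(z)$ if its labels, read away from the center, are $(\circ,z)$ with $z\in\{0,1\}$;
- $Z(P-t)$ otherwise.

The $w_{i,t}(z)$ are positive integers, strictly decreasing in $t$. The center costs $0$, $1$ and $-R-\frac12$ at labels $0$, $1$ and $\circ$, for an integer $R\ge0$. The last vertex of leg $i$ costs $c_i\ge0$ at label $1$. Let $Z=R+1+\sum_ic_i+\max w_{i,t}(z)$. Vertex costs can be absorbed into edges, and doubling and shifting make all potentials nonnegative integers.

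The all-$\circ$ labeling is the unique global minimum. For a binary vector $z$, let $x^z$ have label $0$ at the center and label $z_i$ throughout leg $i$. We claim that for $1\le\delta<P$, the other $\delta$-modes are exactly the $x^z$ with
$$\sum_iw_{i,r_i}(z_i)>R\qquad\text{for all integers }r_i\ge0\text{ with }\sum_ir_i\le\delta-1. \tag{4.1}$$

Suppose an edge has positive cost. Copy the label of its inner vertex to its outer vertex. If the edge is of the third kind, the potential falls by at least $Z-c_i>0$. If it is of the second kind, its cost becomes zero. The next edge, if there is one, then either rises from $0$ to $w_{i,t+1}(z)<w_{i,t}(z)$ or falls from a cost of the third kind. Again the potential falls.

So in a mode all edges cost zero. A center labeled $1$ could then be improved to $0$. The only remaining candidates are the all-$\circ$ labeling and the $x^z$.

Now let $y\ne x^z$ be within distance $\delta<P$ of $x^z$. If $y$ has an edge of the third kind, it is worse than $x^z$ by the choice of $Z$. Otherwise each leg is a run of $r_i$ labels $\circ$ followed by a constant label. That label is $z_i$, because some vertex of the leg is unchanged. If the center is not $\circ$, then all $r_i=0$, the center is $1$, and $y$ is worse. If the center is $\circ$, then
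$$\rho(x^z,y)=1+\sum_ir_i,\qquad f(y)-f(x^z)=\sum_iw_{i,r_i}(z_i)-R-\tfrac12 .$$
This proves the claim.

(a) Take a CNF formula with $n$ variables and clauses numbered $0,\dots,q-1$. Put $\delta=n(q-1)+1$, $P=\delta+1$ and all $c_i=0$. For legs $i=1,\dots,n$ let
$$w_{i,t}(z)=2(P-t)^2+\chi_{i,t}(z).$$
Here $\chi_{i,t}(z)$ is $1$ if $t<q$ and setting variable $i$ to $z$ satisfies clause $t$, and is $0$ otherwise.

For $0\le k<\delta$, let $\Gamma(k)$ be the minimum of $\sum_{i=1}^n2(P-r_i)^2$ over nonnegative integers with sum at most $k$. It is even and strictly decreasing in $k$. When $n$ divides $k$, the unique minimizer has every $r_i=k/n$.

Put $R=\Gamma(0)+2$, and add a leg $0$ with
$$w_{0,t}=R-\Gamma(\delta-1-t)+\mathbf 1\{n\nmid t\}\quad(t<\delta),\qquad w_{0,\delta}=1 .$$
All these sequences are positive, strictly decreasing and polynomially bounded. Writing $t=r_0$, we have
$$\sum_{i=0}^nw_{i,r_i}(z_i)-R=\Big[\sum_{i=1}^n2(P-r_i)^2-\Gamma(\delta-1-t)\Big]+\mathbf 1\{n\nmid t\}+\sum_{i=1}^n\chi_{i,r_i}(z_i).$$

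The three terms are nonnegative. They all vanish exactly when $n\mid t$, each of $r_1,\dots,r_n$ equals $j=(\delta-1-t)/n$, and $z$ violates clause $j$. Every clause index arises from some $t$. So (4.1) holds exactly when $(z_1,\dots,z_n)$ satisfies the formula.

(b) Take a Subset Sum instance with positive integers $c_1,\dots,c_n$ and target $A>0$. Use $n$ legs, with
$$w_{i,t}(z)=P-t+2nPc_iz,\qquad R=2nPA .$$
Since $1\le\sum_i(P-r_i)\le nP$, condition (4.1) says $\sum_ic_iz_i\ge A$ at every scale $1\le\delta<P$. The sets $\mathcal M^1,\dots,\mathcal M^{P-1}$ therefore coincide.

As $f(x^z)=\sum_ic_iz_i$, a second mode exists and has potential $A$ exactly when the instance is solvable. Finally $D=nP+1$, so a polynomially large $P$ gives $P-1\ge D^{1-\xi}$. $\square$

## 5 Conclusion

For trees and junction trees of bounded width, with any degree and polynomially bounded integer potentials, the leading modes can be computed at every scale once the scale is slightly relaxed. The time is polynomial for slack $(\log\delta)^\xi$, and has exponent $O(\log\log\delta)$ for slack $1+\epsilon$.

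I have not determined whether the factor $\log\log\delta$ can be removed for fixed $\epsilon$. The constants in the exponents are also large, because Procedure 1 enumerates all compressed messages. A practical version would need to generate only those that the given model requires.
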